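# A Short Convergence Proof for Minimax Q-learning with a Wasserstein Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax Q-learning algorithm of Zhao and You learns a controller for an unknown linear system whose disturbance distribution is chosen by an adversary under a Wasserstein penalty. This note gives a short, self-contained proof of its convergence. Each iteration is a Bellman step of a one-player problem with nonnegative costs, and one concavity inequality controls the quadratic, linear and constant terms together. Neither Riccati theory nor closed-loop stability is used. The proof also gives a geometric rate and establishes the rank condition for the regression at the stated trajectory length.

## 1 Introduction

A Wasserstein penalty protects a linear quadratic regulator (LQR) against errors in an empirical disturbance distribution (Kim and Yang 2020, 2021). For unknown dynamics, Zhao and You (2023) pass to a deterministic game and adapt the Q-learning method of Al-Tamimi et al. (2007). Their main theorem says that the learned parameters converge whenever each trajectory has more samples than there are parameters. Their proof derives recursions for three groups of coefficients. The convergence of these recursions and the full rank of the regression are asserted without proof.

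The literature supplies ways to finish the convergence step. Al-Tamimi et al. rely on the game Riccati theory of Stoorvogel and Weeren (1994). In the undiscounted case, Kim and Yang rewrite the game recursion as an LQR recursion and invoke its known convergence. They identify the limit through a generalized eigenvalue problem and then treat the linear term separately. Elementary treatments of the LQR recursion go through stability of the optimal closed loop (Bertsekas 2005, Proposition 4.4.1; Lee 2022). Wu and Lin (2025) use concavity and observability instead, but study a homogenized iteration by nonlinear Perron–Frobenius theory.

This note iterates the whole value function. The single inequality (11) then replaces the stability analysis, the uniqueness theory for the Riccati equation, and the recursions for the lower-order terms. No external convergence or fixed-point theorem is invoked.

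The underlying ideas have earlier sources. Lemma 1 is a variational form of Kim and Yang's rewriting. Inequality (11) adapts the classical argument for monotone concave operators (Krasnosel'skii 1964; Du 1990). Sargent and Stachurski (2022, Section 5.1.4) apply that theory to a power of the operator, and Lincoln and Rantzer (2006) give a related estimate for value iteration. Lemma 3 combines the familiar argument that a Krylov sequence cannot grow once it stalls with the fact that a nonzero polynomial vanishes only on a null set. Coppens and Patrinos (2022, Appendix D) treat the corresponding rank question for independent samples.

Section 2 states the problem and the assumptions. Sections 3.1 and 3.2 contain the entire convergence proof, and Section 3.3 checks that the limit controller is minimax. Section 4 treats the quadrotor example of Zhao and You, and Section 5 concludes.

## 2 Wasserstein minimax control

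### 2.1 Problem formulation

The system is
$$x_{k+1}=Ax_k+Bu_k+Ew_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $w_k\in\mathbb R^d$. Its matrices are unknown, but a simulator returns the next state for any chosen inputs.

Let $\nu$ be the empirical distribution of finitely many disturbance samples, with mean $\bar w$ and covariance $\Sigma$. Let $W^2(\mu,\nu)$ be the infimum of $\mathbb E\|w-v\|^2$ over joint laws with $w\sim\mu$ and $v\sim\nu$. The controller chooses $u_k$ from the history. An adversary, who also sees $u_k$, chooses the law $\mu_k$ of $w_k$, keeping $\mathbb E\|w_k\|^2$ finite. The problem is
$$\inf_{\text{controller}}\ \sup_{\text{adversary}}\ \mathbb E\sum_{k=0}^\infty\alpha^k\big(x_k^\top Qx_k+u_k^\top Ru_k-\lambda W^2(\mu_k,\nu)\big), \tag{2}$$
where $Q\ge0$, $R>0$, $\lambda>0$ and $0<\alpha<1$. Infinite-horizon costs are upper limits of the finite-horizon costs.

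### 2.2 Wasserstein minimax controller

A *quadratic* means a polynomial of degree at most two. Its *leading matrix* is the symmetric matrix of its degree-two part. Write $a=(u,w)$, $e=(x,a)\in\mathbb R^q$ with $q=n+m+d$, $F=[A\ B\ E]$, and
$$c(e)=x^\top Qx+u^\top Ru-\lambda\|w-\bar w\|^2 .$$
A quadratic $V$ on $\mathbb R^n$ has the Q-function
$$\mathcal Q_V(e)=c(e)+\alpha V(Fe)=e^\top He+G^\top e+s. \tag{3}$$
For $V(x)=x^\top Px+g^\top x+z$, consider the equations
$$P=H_{xx}-H_{xa}H_{aa}^{-1}H_{ax}, \tag{4}$$
$$g=G_x-H_{xa}H_{aa}^{-1}G_a,\qquad z=s-\tfrac14G_a^\top H_{aa}^{-1}G_a . \tag{5}$$
Since $H=\operatorname{diag}(Q,R,-\lambda I)+\alpha F^\top PF$, the Riccati equation (4) involves $P$ alone. The assumptions are those of Zhao and You; Remark 1 discusses their wording of the second.

**Assumption 1.** The matrix $\Lambda=BR^{-1}B^\top-EE^\top/\lambda$ is positive definite, and the pair $(A,\sqrt Q)$ is observable.

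**Assumption 2.** The matrix $P\ge0$ solves (4) and satisfies $\lambda I-\alpha E^\top PE>0$.

Theorem 1 will show that (5) has exactly one solution. Whenever $H_{aa}$ is invertible, the unique stationary point of $\mathcal Q_V(x,\cdot)$ is
$$\sigma(x)=-H_{aa}^{-1}\big(H_{ax}x+\tfrac12G_a\big). \tag{6}$$
For the solution of (4)–(5), write $\sigma(x)=(Kx+r,\,Lx+l)$. These are the controller and the disturbance policy of Zhao and You, in block form.

## 3 The Q-learning method and convergence

We first solve the deterministic game by value iteration, and then show that the algorithm carries out this iteration exactly.

### 3.1 The deterministic game as a one-player problem

The deterministic game for (1) is
$$\inf_{\text{controller}}\ \sup_{\text{adversary}}\ \sum_{k=0}^\infty\alpha^kc(e_k), \tag{7}$$
where the adversary now chooses the vector $w_k$. For a convex quadratic $V$, define
$$TV(x)=\min_{p\in\mathbb R^n}\big\{x^\top Qx+p^\top\Lambda p+\alpha V(Ax+E\bar w+\Lambda p)\big\}. \tag{8}$$
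The expression in braces is convex in $(x,p)$ and has a positive definite Hessian in $p$. Hence $TV$ is a convex quadratic whose coefficients depend continuously on those of $V$. The operator $T$ is monotone, and $T(V+b)=TV+\alpha b$ for constants $b$.

Call a quadratic *admissible* if its leading matrix $S$ satisfies $S\ge0$ and $\lambda I-\alpha E^\top SE>0$.

**Lemma 1.** *Let $V$ be a convex quadratic.*

*(a) If $V$ is admissible, then $H_{aa}$ is invertible and $\sigma(x)$ is the saddle point of $\mathcal Q_V(x,\cdot)$.*

*(b) If $H_{aa}$ is invertible, then $\mathcal Q_V(x,\sigma(x))=TV(x)$. In particular, the right-hand sides of (4)–(5) are the coefficients of $TV$.*

**Proof.** (a) We have $H_{uu}>0$ and $H_{ww}<0$. So $\mathcal Q_V$ is strictly convex in $u$ and strictly concave in $w$, and the Schur complement $H_{uu}-H_{uw}H_{ww}^{-1}H_{wu}$ is positive definite.

(b) At the stationary point put $y=Fe$ and $p=-\frac\alpha2\nabla V(y)$. Stationarity says that
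$$u=R^{-1}B^\top p,\qquad w=\bar w-E^\top p/\lambda .$$
Therefore $y=Ax+E\bar w+\Lambda p$ and $c(e)=x^\top Qx+p^\top\Lambda p$. Thus $\mathcal Q_V(e)$ equals the convex expression in (8) at this $p$. The gradient of that expression is $2\Lambda p+\alpha\Lambda\nabla V(y)=0$, so $p$ minimizes it. Substituting (6) into (3) gives the last assertion. ∎

Let $V_0=0$ and $V_{i+1}=TV_i$. The coefficients of a quadratic are fixed linear combinations of its values at finitely many points. Pointwise convergence of quadratics therefore gives convergence of their coefficients at the same rate.

**Lemma 2.** *Under Assumption 1, the sequence $V_i$ increases to a nonnegative quadratic $V^*$ with $TV^*=V^*$ and a positive definite leading matrix. Moreover, $T^iU\to V^*$ for every nonnegative quadratic $U$, and the coefficients of $V^*-V_i$ are $O(\rho^i)$ for some $\rho\in(0,1)$.*

**Proof.** Iterating (8) gives
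$$T^iU(x)=\min_{p_0,\dots,p_{i-1}}\{J_i+\alpha^iU(x_i)\},\qquad J_i=\sum_{k<i}\alpha^k\big(x_k^\top Qx_k+p_k^\top\Lambda p_k\big), \tag{9}$$
where $x_0=x$ and $x_{k+1}=Ax_k+E\bar w+\Lambda p_k$. All terms are nonnegative, so $V_i(x)=\min J_i$ is nondecreasing in $i$. It is also bounded. Indeed, $\Lambda$ is invertible, so we can make $x_1=x_2=\dots=0$ with $p_1=p_2=\cdots$, at finite total cost. Thus $V_i$ converges to a nonnegative quadratic $V^*$, and $TV^*=V^*$ by continuity.

Regard $J_n$ as a quadratic in $(x,p_0,\dots,p_{n-1})$. Its degree-two part is obtained by setting $\bar w=0$. If this part vanishes, then $p_k=0$ and $\sqrt QA^kx=0$ for all $k<n$, so $x=0$ by observability. This part is therefore positive definite, and for some $\delta,C_0>0$,
$$V^*(x)\ge V_n(x)\ge\delta\|x\|^2-C_0 . \tag{10}$$
In particular, the leading matrix of $V^*$ is positive definite.

Given a nonnegative quadratic $U$, use (10) to choose $\varepsilon\in(0,1)$ and $C>0$ with $V_n\ge\varepsilon U-C$. Then (9) gives
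$$\begin{aligned}
V_{i+n}&=\min\{J_i+\alpha^iV_n(x_i)\}\\
&\ge\min\big\{\varepsilon\big(J_i+\alpha^iU(x_i)\big)+(1-\varepsilon)J_i\big\}-C\alpha^i\\
&\ge\varepsilon\,T^iU+(1-\varepsilon)V_i-C\alpha^i .
\end{aligned} \tag{11}$$
Letting $i\to\infty$ yields $\limsup T^iU\le V^*$ pointwise. Since $T^iU\ge V_i$, it follows that $T^iU\to V^*$.

For $U=V^*$, inequality (11) reads
$$0\le V^*-V_{i+n}\le(1-\varepsilon)(V^*-V_i)+C\alpha^i .$$
Choose $\rho\in[\alpha,1)$ with $\rho^n>1-\varepsilon$. Induction gives $V^*(x)-V_i(x)=O(\rho^i)$ for each $x$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, every $V_i$ is admissible, (5) has exactly one solution $(g,z)$, and $V^*(x)=x^\top Px+g^\top x+z$.*

**Proof.** By (4) and Lemma 1(b), $T$ maps quadratics with leading matrix $P$ to quadratics with leading matrix $P$. Lemma 2 with $U(x)=x^\top Px$ thus shows that $V^*$ has leading matrix $P$. As $0\le V_i\le V^*$, the leading matrix $P_i$ of $V_i$ satisfies $0\le P_i\le P$. Hence $V_i$ is admissible.

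The solutions of (5) correspond to the fixed points of $T$ with leading matrix $P$, and $V^*$ is one of these. Let $V$ be any of them. Since $P>0$, we have $V+b\ge0$ for some constant $b$. Then $V+\alpha^ib=T^i(V+b)\to V^*$, so $V=V^*$. ∎

### 3.2 Online Q-learning algorithm

Let $D=\frac12(q+1)(q+2)$, and let $\phi(e)\in\mathbb R^D$ list the monomials in $e$ of degree at most two. Put $\mathcal Q(e\,|\,\theta)=\theta^\top\phi(e)$, and let $\theta^*$ be the parameter of the optimal Q-function $\mathcal Q_{V^*}$.

**Algorithm 1** (Zhao and You 2023). Start from $\theta_0=0$ and the policy pair $\sigma_0=0$. For $i=0,1,\dots$:

1. From a fixed $x_0$, simulate (1) for $k=0,\dots,M-1$ with inputs $a_k=\sigma_i(x_k)+o_k$, where the $o_k\sim\mathcal N(0,I_{m+d})$ are fresh independent noises.
2. With $e_k=(x_k,a_k)$, form the targets
$$\tau_k=c(e_k)+\alpha\,\mathcal Q\big(x_{k+1},\sigma_i(x_{k+1})\,|\,\theta_i\big).$$
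3. Let $\theta_{i+1}$ minimize $\sum_{k<M}\big(\theta^\top\phi(e_k)-\tau_k\big)^2$.
4. Compute $\sigma_{i+1}$ by (6) from the coefficients of $\mathcal Q(\cdot\,|\,\theta_{i+1})$.

**Lemma 3.** *Suppose $\Lambda>0$. For any $x_0$ and any affine policy pair in step 1, the vectors $\phi(e_1),\dots,\phi(e_D)$ are almost surely linearly independent.*

**Proof.** Continue the trajectory indefinitely and write $\phi_k=\phi(e_k)$. Since $\Lambda>0$, the matrix $B$ is onto. The noise $o_{j-1}$ therefore adds a nondegenerate Gaussian to $x_j$, and each later input has its own noise. Consequently:

$(\ast)$ For $j,t\ge1$, the vector $(x_j,a_j,\dots,a_{j+t-1})$ has a density, even conditionally on $e_0,\dots,e_{j-2}$.

By (1), the Gram determinant of the window $\phi_j,\dots,\phi_{j+t-1}$ is a polynomial in this vector, and the polynomial does not depend on $j$. A nonzero polynomial vanishes only on a null set. So for each $t$, the windows of length $t$ are either all almost surely independent or all dependent.

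Let $t$ be the largest length of the first kind, so that $1\le t\le D$. Almost surely, every $\phi_{j+t}$ with $j\ge1$ lies in the span of its $t$ predecessors. Hence $\phi_{t+2}\in\operatorname{span}(\phi_1,\dots,\phi_t)$. If $t<D$, this makes $e_{t+2}$ a zero of a nonzero quadratic determined by $e_1,\dots,e_t$. By $(\ast)$ with $j=t+2$, that event has probability zero. Thus $t=D$. ∎

The main theorem of Zhao and You now follows, with a rate.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $M>\frac12(q+1)(q+2)$. For every $x_0$, with probability one, all steps of Algorithm 1 are uniquely defined and $\theta_i\to\theta^*$. More precisely, $\|\theta_i-\theta^*\|=O(\rho^i)$ for some $\rho\in(0,1)$, and the coefficients of $\sigma_i$ converge to $(K,r,L,l)$ at the same rate.*

**Proof.** We show by induction that, almost surely,
$$\mathcal Q(x,\sigma_i(x)\,|\,\theta_i)=V_i(x)\quad\text{for all }x. \tag{12}$$
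Both sides vanish for $i=0$. If (12) holds for $i$, then
$$\tau_k=c(e_k)+\alpha V_i(Fe_k)=\mathcal Q_{V_i}(e_k),$$
so the quadratic $\mathcal Q_{V_i}$ fits the targets with zero error. As $M-1\ge D$, Lemma 3 shows that it is almost surely the only least-squares solution. Hence $\mathcal Q(\cdot\,|\,\theta_{i+1})=\mathcal Q_{V_i}$. By Theorem 1, $V_i$ is admissible. Lemma 1 then shows that $\sigma_{i+1}$ is defined and that (12) holds for $i+1$.

Outside a countable union of null events, we thus have
$$\mathcal Q(e\,|\,\theta^*)-\mathcal Q(e\,|\,\theta_{i+1})=\alpha\,(V^*-V_i)(Fe)\quad\text{for all }i\text{ and }e.$$
Lemma 2 gives the rate for $\theta_i$. The policies inherit it because the coefficients in (6) are smooth functions of $\theta$ near $\theta^*$. ∎

**Remark 1.** Zhao and You word Assumption 2 as $\lambda>\inf\{\lambda':\lambda'I-\alpha E^\top PE>0\}$. For fixed $P$, this is the condition above. The theorem also holds if $P$ is allowed to vary with $\lambda'$ inside the infimum. In that case some $\lambda'<\lambda$ has a solution $P'\ge0$ of (4) with $\lambda'I>\alpha E^\top P'E$.

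Set $\bar w=0$, which changes no leading matrix. The quadratic $U(x)=x^\top P'x$ is admissible for both penalties. Raising the penalty lowers the min-max of $\mathcal Q_U$, so $TU\le U$ by Lemma 1. Hence $V^*\le U$, and $V^*$ is admissible. Its leading matrix therefore satisfies Assumption 2. By the first two sentences of the proof of Theorem 1, it is the only positive semidefinite solution of (4) at $\lambda$.

**Remark 2.** The constant $z$ in (5) belongs to the deterministic game, whose Q-function is the target of the convergence theorem. Zhao and You denote it by $z-z_0$ and reserve $z$ for the stochastic problem. The limit of $s_i$ displayed at the end of their proof must be read with the deterministic constant, since the algorithm uses $\nu$ only through $\bar w$.

### 3.3 Optimality of the learned controller

For completeness, we also recover the equivalence of (2) and (7) stated by Zhao and You. For the leading matrix $S$ of an admissible quadratic, put
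$$\Gamma=\lambda I-\alpha E^\top SE,\qquad \kappa(S)=\operatorname{tr}\big[(\lambda^2\Gamma^{-1}-\lambda I)\Sigma\big].$$

**Corollary 1.** *Under Assumptions 1 and 2, the controller $u=Kx+r$ is minimax for both (7) and (2). The values are $V^*(x_0)$ and $V^*(x_0)+\kappa(P)/(1-\alpha)$, respectively. In (7), $w=Lx+l$ is a maximizing reply to this controller.*

**Proof.** Consider (7). Under $u=Kx+r$, Lemma 1 gives $c(e_k)+\alpha V^*(x_{k+1})\le V^*(x_k)$ for every $w_k$. Summing with weights $\alpha^k$ and using $V^*\ge0$ bounds the cost by $V^*(x_0)$.

Against an arbitrary controller, let the adversary maximize $\mathcal Q_{V_{i-1-k}}$ at each time $k<i$. Then
$$c(e_k)+\alpha V_{i-1-k}(x_{k+1})\ge V_{i-k}(x_k).$$
Playing $\bar w$ afterwards makes all later costs nonnegative. This secures $V_i(x_0)$, which tends to $V^*(x_0)$. Under the pair $(Kx+r,Lx+l)$, the proof of Lemma 1(b) shows that the partial costs have the form $J_i$ in (9). They are thus at least $V_i(x_0)$, so this reply attains the value.

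Now consider one step of (2), with an admissible continuation cost $V$. Maximizing over $\mu$ amounts to maximizing over joint laws of $(w,v)$ with $v\sim\nu$, using the penalty $\lambda\mathbb E\|w-v\|^2$. With $\tilde w=w-\mathbb Ew$ and $\tilde v=v-\bar w$, the objective becomes
$$\mathcal Q_V(x,u,\mathbb Ew)+\mathbb E\big[-\tilde w^\top\Gamma\tilde w+2\lambda\tilde w^\top\tilde v-\lambda\|\tilde v\|^2\big].$$
The second term has maximum $\kappa(S)$, attained at $\tilde w=\lambda\Gamma^{-1}\tilde v$. So the maximum over $\mu$ is $\max_w\mathcal Q_V(x,u,w)+\kappa(S)$, and a finitely supported law attains it.

The upper and lower estimates for (7) therefore hold in expectation, with $\mu=\nu$ in place of $w=\bar w$ and with these added constants. The upper bound increases by $\kappa(P)/(1-\alpha)$. The lower bound increases by $\sum_{k<i}\alpha^k\kappa(P_{i-1-k})$, which tends to the same number because $P_i\to P$. ∎

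## 4 The quadrotor example

The experiment of Zhao and You uses, in $2\times2$ blocks,
$$A=\begin{bmatrix}I&0.1I\\0&I\end{bmatrix},\qquad B=E=\begin{bmatrix}0.005I\\0.1I\end{bmatrix},$$
with $Q=I$, $R=0.2I$, $\alpha=0.99$, $\lambda=0.9$ and $M=900$. Here $\Lambda=\frac{35}{9}BB^\top$ has rank two, so the example falls outside Assumption 1.

The proof extends to cover it. *Theorem 2 remains true if $\Lambda>0$ is weakened to $\Lambda\ge0$ with $(A,\Lambda)$ controllable, provided $M\ge D+n$.* Three changes suffice.

1. The expression in (8) depends only on the projection of $p$ onto the range of $\Lambda$. Restrict $p$ to that range, on which $\Lambda$ is positive definite.
2. To bound $V_i(x)$ in Lemma 2, steer the state to zero at times $n,2n,\dots$, with the same inputs in every block after the first.
3. Since $0\le\Lambda\le BR^{-1}B^\top$, the range of $\Lambda$ lies in that of $B$. So $(A,[B\ E])$ is controllable and stays so under feedback. Hence $(\ast)$ holds for $j\ge n$, conditionally on $e_0,\dots,e_{j-n-1}$. In Lemma 3, use windows with $j\ge n$ and replace $e_{t+2}$ by $e_{t+2n}$. This shows that $\phi_n,\dots,\phi_{n+D-1}$ are almost surely independent.

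In the example, $(A,\Lambda)$ is controllable and $D+n=49\le M$. To check Assumption 2, set $\bar w=0$ and $\eta=\frac{35}9B^\top p$. The one-player problem then has dynamics $x^+=Ax+B\eta$ and stage cost $\|x\|^2+\frac9{35}\|\eta\|^2$. From $x_0=E\xi$, the inputs $-\frac32\xi,\ 0,\ \frac12\xi$ give
$$x_1=(0.0075\,\xi,\,-0.05\,\xi),\qquad x_2=(0.0025\,\xi,\,-0.05\,\xi),\qquad x_3=0,$$
at a total cost of at most $0.66\|\xi\|^2$. The leading matrix $P$ of the limit in Lemma 2 therefore satisfies $E^\top PE\le0.66I<\lambda I$, and it solves (4) by Lemma 1. Algorithm 1 thus converges geometrically, almost surely, on this example.

## 5 Conclusion

The sign condition on $\Lambda$ turns the minimax Bellman step into a minimization with nonnegative costs. Monotonicity then gives a limit, and inequality (11) identifies it and gives the rate. The sampled algorithm inherits both conclusions because its regression is exact and almost surely of full rank. The argument does not address an indefinite $\Lambda$ or a simulator with measurement noise.
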